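\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}
\renewcommand{\baselinestretch}{1.1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\renewcommand{\theassumptions}{\Alph{assumptions}}

\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Spurious nodes in misspecified\\ hierarchical Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratio tests and information criteria can be used to decide which nodes of a hierarchical Archimedean copula to keep. We prove that, in large groups of variables, they test the fit of the generator. Our main result is deterministic and holds for any data with nearly uniform margins, any tree and any nuisance parameters. Either most low-dimensional margins of a large group of sibling variables are close to the fitted Archimedean copula, or a new node inside the group raises the log-likelihood by an amount proportional to the sample size $n$. The result covers the Gumbel and Joe families, the Clayton and Frank families bounded away from independence, and a nonparametric class of outer power generators. Consequently, if a large enough exchangeable group is misspecified by a fixed amount, the likelihood ratio test with known margins accepts a nonexistent node with probability tending to one. Moreover, AIC and BIC, computed from the data or from ranks, select a number of nodes at least proportional to the size of the group, provided the logarithm of that size is $o(n)$. The size threshold is not explicit, but we also give explicit conditions for failure that apply from dimension three. Finally, calibrating the test by relabeling the variables restores its level for every generator. In regular two-level models with known margins, under a moment condition, the resulting loss of local power vanishes as the group grows.
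\end{abstract}

\section{Introduction} \label{sec:intro}

Hierarchical Archimedean copulas (HACs), introduced by \cite{Joe:1997}, describe dependence through a tree. The tree is often the part of the model that gets interpreted, each node being read as a group of variables with a common source of risk. \cite{PTPR:2024} developed likelihood ratio tests for deciding whether a node is needed, assuming that the family of generators is correct.

Their simulations contain an unexplained regularity. They fitted Gumbel, Clayton and Frank HACs to exchangeable trivariate data from the same three families. With Kendall's $\tau$ equal to $3/4$ and $n=512$, all six wrong pairings gave a liberal test, with rejection rates between 13\% and 94\% at the 5\% level (their Table~E.1). One expects a wrong model to bias a score. One does not expect the bias to have the same sign in every case.

We show that the sign is forced when the node has many leaves. Given the latent frailty of the node, the mean of the score for a new node, under independent draws from any common distribution, is a measure of lack of fit. It vanishes when that distribution is the one prescribed by the model and is positive otherwise. Theorem~\ref{thm:main} turns this into a statement about arbitrary data sets: the likelihood leaves a large group of variables unsplit only if the generator fits that group. Thus a significant node inside a large group is not, by itself, evidence of a hierarchy.

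\subsection{Hierarchical Archimedean copulas} \label{sec:hac}

A generator $\psi$ is here the Laplace transform of a distribution on $(0,\infty)$. Its inverse is denoted by $\phi$, and its Archimedean copula is $\psi\{\phi(u_1)+\dots+\phi(u_m)\}$. A HAC is specified by a rooted tree whose leaves are the variables $1,\dots,d$ and whose other vertices, called nodes, each carry a generator. The corresponding Archimedean copulas are composed from the leaves up to the root. Variables with the same parent are called \emph{siblings}. We always impose the sufficient nesting condition, which requires $\phi_{\rm parent}\circ\psi_{\rm child}$ to have a completely monotone derivative.

Such a HAC has the following representation \citep{McNeil:2008,Hofert:2012}. Each node carries a positive random frailty, and the Laplace transform of the root's frailty is the root's generator. Given that a node has frailty $v$, the branches below it are generated independently. A child node receives a frailty with Laplace transform $\exp(-v\,\phi_{\rm parent}\circ\psi_{\rm child})$, and a leaf receives a value with distribution function $\exp(-v\,\phi_{\rm parent})$.

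Let $c$ be the density of a HAC, and let $J$ be a set of siblings whose parent has generator $\psi_\theta$, taken from a one-parameter family. We write $C_\theta$ for its Archimedean copula,
\[
F_{\theta,v}(t):=\exp\{-v\phi_\theta(t)\},
\]
and $\pi_{\bm u}$ for the conditional law under $c$ of the parent's frailty, given the whole observation $\bm u\in(0,1)^d$. For $A\subset J$ with $|A|=k\geqslant2$ and $\eps>0$, the \emph{split} $c^{A,\eps}$ is the HAC density obtained by placing the variables in $A$ under a new node with generator $\psi_{\theta+\eps}$. Given the frailties of the old nodes, this changes only the law of $\bm U_A$. Hence
\begin{equation} \label{eq:ratio}
\frac{c^{A,\eps}(\bm u)}{c(\bm u)}=\int\rho_{\theta,\eps}(v,\bm u_A)\,\pi_{\bm u}(dv),
\end{equation}
where $\rho_{\theta,\eps}(v,\cdot)$ is the density of the $k$-variate distribution $F_{\theta,v}\circ C_{\theta+\eps}$ with respect to $F_{\theta,v}^{\otimes k}$. The rest of the tree enters only through $\pi_{\bm u}$.

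Likelihood-based structure learning for HACs is studied by \cite{OOS:2013} and \cite{Okhrin/Ristig:2024}, while \cite{Segers/Uyttendaele:2014} and \cite{GHH:2017} propose methods that avoid the generators. Under misspecification, likelihood estimators converge to a pseudo-true value \citep{White:1982,OOS:2013}, but this general theory does not say which nodes are collapsed at that value. A result close in spirit to ours is that of \cite{CCB:2021}, who show that a misspecified finite mixture acquires ever more components. In our setting the added nodes also break a symmetry that the true distribution has.

Several of our ingredients have precedents. \cite{Chesher:1984} identified a score test for neglected heterogeneity with a specification test. For the Gumbel family and $k=2$, the function $S_\theta$ of Lemma~\ref{lem:score} is a rescaling of the score for independence found by \cite{Tawn:1988}. For $k=2$, the discrepancy in that lemma is of the type used by \cite{Henze/Meintanis:2002} to test exponentiality. We apply Jensen's inequality to \eqref{eq:ratio} as in the EM algorithm \citep{DLR:1977}.

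\subsection{Objectives and paper organization}

We ask what the likelihood says about a split when nothing is assumed about the fit of the model. Our assumptions are given in \S\ref{sec:assumptions}. In \S\ref{sec:tests} we state the main result, derive its consequences for the likelihood ratio test and give a valid calibration of that test. Tree selection is treated in \S\ref{sec:selection}, and \S\ref{sec:discussion} discusses the scope of the results. Proofs are in Appendix~\ref{app:proofs}, and the assumptions are verified in Appendix~\ref{app:families}.

Throughout, distributions are identified with their distribution functions, $\|\cdot\|_\infty$ is the supremum norm, and $h(t):=1-\ln t-\ln(1-t)$, so that $\int_0^1h(t)\,dt=3$.

\section{Assumptions} \label{sec:assumptions}

The following conditions concern only the family that is fitted.

\begin{assumptions} \label{ass:family}
The generators $\{\psi_\theta:\theta\in\Theta\}$, with $\Theta=[\theta_*,\infty)$, satisfy the following.
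\begin{enumerate}
\item[(i)] The map $(\theta,t)\mapsto\phi_\theta(t)$ is infinitely differentiable on $\Theta\times(0,1)$, and $\phi_\theta\circ\psi_{\theta'}$ has a completely monotone derivative when $\theta\leqslant\theta'$.
\item[(ii)] For some $M\geqslant1$ and all $\theta$, the function $\kappa_\theta(t):=\partial_\theta\ln|\phi_\theta'(t)|$ satisfies $|\kappa_\theta|\leqslant Mh$ and $\kappa_\theta'\leqslant-1/M$.
\item[(iii)] The function $\Psi_\theta:=(\partial_\theta\phi_\theta)\circ\psi_\theta$ can be written as
\[
\Psi_\theta(x)=\beta_\theta x+\int_{(0,\infty)}\big(e^{-zx}-1+zx\,\one\{z<1\}\big)\,\nu_\theta(dz),
\]
where $\beta_\theta\in\mathbb R$, the measure $\nu_\theta$ integrates $\min(1,z^2)$, and its support contains every positive integer.
\end{enumerate}
\end{assumptions}

The representation in (iii) says that $\Psi_\theta$ is a branching mechanism; compare the flows of subordinators in \cite{Bertoin/LeGall:2000}. Assumptions~\ref{ass:family} hold for the Gumbel and Joe families with $\theta_*=1$, and for the Clayton and Frank families with any $\theta_*>0$. They also hold for the outer power family $\phi_\theta=\phi^\theta$, $\theta\geqslant1$ \citep[see][]{GHO:2021}, of every generator such that
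\begin{equation} \label{eq:outer}
|\ln\phi|\leqslant M_0h
\end{equation}
for some constant $M_0$. An \emph{admissible class} $\mathcal G$ consists of finitely many families satisfying Assumptions~\ref{ass:family}, possibly together with all the outer power families satisfying \eqref{eq:outer} for one value of $M_0$. In the latter case $\mathcal G$ is infinite-dimensional.

The data are represented by a distribution $P$ on $(0,1)^d$, which may be a copula, an empirical distribution, or the empirical distribution of the pseudo-observations (ranks divided by $n+1$). Our only requirement concerns its margins. We call a distribution $F$ on $(0,1)$ \emph{$\gamma$-uniform} if
\[
\sup_t|F(t)-t|\leqslant\gamma\qquad\text{and}\qquad\int h\,dF\leqslant3+\gamma .
\]
The margins of pseudo-observations without ties are $1/(n+1)$-uniform. For the second condition, note that $h$ is convex and that the points $i/(n+1)$ are the means of uniform order statistics.

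For the statistical consequences, fix $m\geqslant2$. We say that a set of variables is \emph{$\delta$-misspecified} if every $m$-variate margin of the true copula within that set is at distance at least $\delta$, in $\|\cdot\|_\infty$, from all the Archimedean copulas of $\mathcal G$.

For an exchangeable group this is a weak requirement. By \eqref{eq:steep} below, $C_\theta$ tends to the comonotone copula as $\theta\to\infty$. So if $\mathcal G$ is a finite list of families, the condition holds for some $\delta>0$ unless the common $m$-variate margin is comonotone or belongs to the list. For $m=2$ and any $\mathcal G$, it holds whenever the bivariate margin is not associative, because uniform limits of Archimedean copulas are associative. The Gaussian copula with correlation in $(0,1)$ is an example.

\section{Likelihood ratio tests} \label{sec:tests}

\subsection{Splitting a node as a test of fit} \label{sec:main}

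We measure the gain from a split by
\[
\Gamma(A,\eps):=\int\min\Big\{1,\ \ln\frac{c^{A,\eps}(\bm u)}{c(\bm u)}\Big\}\,P(d\bm u).
\]
When $P$ is an empirical distribution, the split raises the log-likelihood by at least $n\Gamma(A,\eps)$. Because of the truncation, this gain cannot be due to a few outliers.

\begin{theorem} \label{thm:main}
Let $\mathcal G$ be an admissible class, $k,m\geqslant2$ integers and $\delta>0$. There are $\gamma>0$ and $K_0<\infty$, depending only on $(\mathcal G,k,m,\delta)$, with the following property. Let $c$ be any HAC density, and let $J$ be a set of $K>K_0$ siblings whose parent has a generator $\psi_\theta$ from a family in $\mathcal G$. Let $P$ be any distribution on $(0,1)^d$ whose univariate margins in $J$ are $\gamma$-uniform. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Gamma(A,\eps)>\gamma$ for some $\eps\in(0,1]$ and some $A\subset J$ with $|A|=k$.
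\item[(b)] For all but a fraction $K_0/K$ of the $m$-tuples $\bm j$ of distinct elements of $J$, the corresponding margin of $P$ satisfies $\|P_{\bm j}-C_\theta\|_\infty\leqslant\delta$.
\end{enumerate}
\end{theorem}

The constants do not depend on the dimension, the sample size, the tree, $\theta$, or the generators at the other nodes. No symmetry or latent structure is assumed for $P$. Alternative (b) cannot be omitted, since $\Gamma\leqslant0$ when $P$ has density $c$. The source of the theorem is the following identity.

\begin{lemma} \label{lem:score}
Under Assumptions~\ref{ass:family}, let $S_\theta(v,\bm u):=\partial_\eps\ln\rho_{\theta,\eps}(v,\bm u)|_{\eps=0}$. For $v>0$ and a distribution $G$ on $(0,1)$ with $\int h\,dG<\infty$, let $\mu(z):=(1+z/v)\int e^{-z\phi_\theta}\,dG$. Then
\begin{equation} \label{eq:identity}
\int S_\theta(v,\bm u)\,G^{\otimes k}(d\bm u)=v\int\big[\mu(z)^k-1-k\{\mu(z)-1\}\big]\,\nu_\theta(dz)\ \in[0,\infty],
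\end{equation}
and this is zero if and only if $G=F_{\theta,v}$.
\end{lemma}

For $k=2$ the integrand is $\{\mu(z)-1\}^2$, so $S_\theta(v,\cdot)$ is a positive definite kernel. We apply the lemma with $G$ equal to the empirical distribution of the coordinates $(u_j)_{j\in J}$ of a single observation. The sign of \eqref{eq:identity} is the same for every $v$, which is why $\pi_{\bm u}$, and with it every nuisance parameter, is irrelevant.

\subsection{Size under misspecification} \label{sec:size}

Consider the setting of \cite{PTPR:2024}. A tree is fixed, all generators come from one family satisfying Assumptions~\ref{ass:family}, and the parameter space $\bm\Theta$ requires each child's parameter to be at least that of its parent. Some node has a set $A$ of $k$ leaves as its children. The null space $\bm\Theta_\circ$ collapses this node, and possibly others, by equating their parameters with those of their parents. Let $J\supset A$ be a set of variables that are siblings after these collapses. For $n$ independent observations with log-likelihood $\ell_n$, let
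\[
L_n:=2\Big\{\sup_{\bm\theta\in\bm\Theta}\ell_n(\bm\theta)-\ell_n(\bm{\hat\theta}_\circ)\Big\}.
\]
We assume that the null maximum likelihood estimator $\bm{\hat\theta}_\circ$ exists and is chosen as a measurable function of the null likelihood.

We say that $J$ is \emph{exchangeable} if the true $d$-variate copula is invariant under permutations of the coordinates in $J$. This holds when the variables in $J$ are siblings in a true HAC, whatever its generators. The node carrying $A$ is then spurious.

\begin{corollary} \label{cor:size}
For each $\delta>0$ there are positive constants $K_0,\gamma,\Lambda$, depending only on the family and on $(k,m,\delta)$, such that the following holds. If the margins are known and $J$ is exchangeable, $\delta$-misspecified and of size greater than $K_0$, then
\[
\Prob(L_n>\gamma n)\geqslant1-\Lambda e^{-n/\Lambda}\qquad\text{for all }n .
\]
\end{corollary}

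Thus any choice of $A\subset J$ is found significant by any test whose critical value is $o(n)$. This includes all calibrations by fixed mixtures of chi-squared distributions.

\subsection{Small nodes and unknown margins} \label{sec:small}

The constant $K_0$ comes from a compactness argument. The next result allows ranks and gives two conditions that do not involve $K_0$. For $k=2$ and $x_j=\phi_\theta(u_j)$, we have $S_\theta=v\dot a-\dot b+\dot e/v$, where
\begin{gather*}
\dot a=\Psi_\theta(x_1+x_2)-\Psi_\theta(x_1)-\Psi_\theta(x_2),\qquad
\dot b=2\Psi_\theta'(x_1+x_2)-\Psi_\theta'(x_1)-\Psi_\theta'(x_2),\\
\dot e=\Psi_\theta''(x_1+x_2).
\end{gather*}
Let $\bar a,\bar b,\bar e$ be the averages of these quantities over all pairs in $J$, for one observation from the true copula.

\begin{proposition} \label{prop:small}
In the setting of \S\ref{sec:size}, fix $d$ and compute $L_n$ from the observations or from the pseudo-observations. Suppose that $\bm{\hat\theta}_\circ$ converges in probability to a point of $\bm\Theta_\circ$, at which the parent of $J$ has parameter $\theta$. Then $\Prob(L_n>\gamma'n)\to1$ for some $\gamma'>0$ in each of the following cases.
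\begin{enumerate}
\item[(i)] $J$ is exchangeable, $\delta$-misspecified and larger than the constant $K_0$ of Corollary~\ref{cor:size}.
\item[(ii)] $J$ is exchangeable, $k=2$ and $\E\{2(\bar a\bar e)^{1/2}-\bar b\}>0$.
\item[(iii)] The null model is the $d$-variate Gumbel or Joe copula, $d>k$, $\theta\geqslant k/(k-1)$, and the true copula has a density bounded away from zero on $(1/2,1)^d$.
\item[(iv)] The null model is the $d$-variate Clayton copula, $d>k$, $\theta\geqslant1/(k-1)$, and the true copula has a density bounded away from zero on $(0,1)^d$.
\end{enumerate}
\end{proposition}

The expectation in (ii) involves only $\theta$ and the true law of the variables in $J$. The density condition holds for Clayton and Frank data in (iii), and for Frank data in (iv). For $d=3$ and $k=2$, the thresholds in (iii) and (iv) correspond to a fitted Kendall's $\tau$ of $1/2$ for the Gumbel family and $1/3$ for the Clayton family.

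\subsection{A test based on relabeling the variables} \label{sec:relabel}

When $J$ is exchangeable, misspecification favors all of its $k$-subsets equally, so these subsets can serve as controls for one another. For each $B\subset J$ with $|B|=k$, let $L_n(B)$ be the likelihood ratio statistic for the null tree against the same tree with an added node carrying $B$. For a set $A$ chosen before seeing the data, define
\[
p_n:=\binom{|J|}{k}^{-1}\#\{B:L_n(B)\geqslant L_n(A)\}.
\]
This is the relabeling device of \cite{Mantel:1967}, and part (a) below is the standard argument for it. Part (b) shows that it costs little in large groups, which is where Corollary~\ref{cor:size} applies.

\begin{proposition} \label{prop:relabel}
(a) If $J$ is exchangeable, then $\Prob(p_n\leqslant\alpha)\leqslant\alpha$ for all $n$ and $\alpha\in(0,1)$, whether the observations or the pseudo-observations are used.

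(b) Let the margins be known, and let the null model be the $d$-variate Archimedean copula of a family satisfying Assumptions~\ref{ass:family}, with $J=\{1,\dots,d\}$. Fix $k$ and $\vartheta>\theta_*$. For every $d>k$, suppose that Assumptions~B of \cite{PTPR:2024} hold at $(\vartheta,\vartheta)$; these require consistent estimators, differentiability in quadratic mean with non-singular information, and a square integrable Lipschitz bound on the log-density. Suppose also that $I:=\E\{S_\vartheta(V,\bm U_A)^2\}$ is finite when $\bm U\sim C_\vartheta$ has frailty $V$.

Let $\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Under the parameters $(\vartheta,\vartheta+\Delta/\sqrt n)$ with $\Delta\geqslant0$, the rejection probability $\beta_{n,d}$ of the test $\{p_n\leqslant\alpha\}$ satisfies
\[
\lim_{d\to\infty}\limsup_{n\to\infty}\big|\beta_{n,d}-\Phi(\Delta\sqrt I-z_\alpha)\big|=0 .
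\]
The same limit holds for the usual likelihood ratio test $\{L_n(A)>z_\alpha^2\}$.
\end{proposition}

The quantity $I$ is finite for the Frank family with any $k$, and for the Clayton family with $k=2$; see Appendix~\ref{app:families}. We make no claim about power for the Gumbel and Joe families. Note also that the test can reject only if $\binom{|J|}{k}\geqslant1/\alpha$.

\section{Selection of the tree} \label{sec:selection}

Now let the tree, the generators and the parameters all be chosen from the data. Because Theorem~\ref{thm:main} is deterministic, it applies to all candidate models at once.

\begin{corollary} \label{cor:selection}
For each admissible class $\mathcal G$ and each $\delta>0$, there are positive constants $K_0,\gamma,\Lambda$, depending only on $(\mathcal G,m,\delta)$, such that the following holds. Let $D$ be a $\delta$-misspecified set of variables, and compute $\ell_n$ from $n$ independent observations or from their pseudo-observations. With probability at least $1-\Lambda|D|^me^{-n/\Lambda}$, every HAC with generators in $\mathcal G$ in which more than $K_0$ variables of $D$ are siblings has a split that raises $\ell_n$ by more than $\gamma n$.

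On this event, if $\lambda_n\leqslant\gamma n$, every HAC with generators in $\mathcal G$ for which no split improves
\[
\ell_n-\lambda_n\times(\text{number of nodes})
\]
has at least $|D|/K_0$ nodes. In particular, this is true of every global maximizer of the criterion.
\end{corollary}

For example, fit Gumbel, Joe and Clayton HACs to data from a $d$-variate Frank copula with a fixed parameter, and let $\ln d=o(n)$. The true tree has one node. With probability tending to one, AIC, BIC and every other criterion with $\lambda_n=o(n)$ select at least $d/K_0$ nodes. This is the largest possible order, since a binary tree has $d-1$ nodes. For equicorrelated Gaussian data with a fixed correlation in $(0,1)$, the same conclusion holds even if the generators range over all the outer power families allowed by \eqref{eq:outer} for a given $M_0$.

\section{Discussion} \label{sec:discussion}

\cite{PTPR:2024} warned that a wrong generator may lead to trees that are too simple, and recommended trying many families. In large groups we find a systematic error in the other direction. Trying more families removes it, for all group sizes, only if one of them fits exactly. A stronger penalty does not help unless it is of order $n$ per node. Evidence for a node should therefore come from a comparison with other groupings of the same variables, as in \S\ref{sec:relabel}, or from a method that does not use the generators.

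Our results concern the full likelihood, and nodes with many children that are leaves. They do not cover multi-stage estimators, the Ali--Mikhail--Haq family, or Clayton and Frank parameters approaching independence. Apart from Proposition~\ref{prop:small}, we do not know how large a group must be for the effect to appear. The simulations quoted in \S\ref{sec:intro} suggest that three variables are often enough.

\appendix
\numberwithin{equation}{section}

\section{Proofs} \label{app:proofs}

\subsubsection*{Additional notation and basic inequalities}

Fix $\theta\in\Theta$, $\eps\in(0,1]$ and $\bm u\in(0,1)^k$. Put $x_j=\phi_\theta(u_j)$ and $y_j=\phi_{\theta+\eps}(u_j)$, and let $x_+$ and $y_+$ be their sums. Also put
\[
w=\psi_{\theta+\eps}(y_+),\qquad g=\phi_\theta\circ\psi_{\theta+\eps},\qquad
\lambda=\ln|\phi_{\theta+\eps}'|-\ln|\phi_\theta'|=\int_\theta^{\theta+\eps}\kappa_s\,ds .
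\]
By Assumptions~\ref{ass:family}(ii), $|\lambda|\leqslant\eps Mh$ and $\lambda'\leqslant-\eps/M$. Differentiating $g\circ\phi_{\theta+\eps}=\phi_\theta$ twice gives
\begin{equation} \label{eq:g}
g'\circ\phi_{\theta+\eps}=e^{-\lambda},\qquad
\{-g''/(g')^2\}\circ\phi_{\theta+\eps}=\lambda'/\phi_\theta' .
\end{equation}
We have $F_{\theta,v}\{C_{\theta+\eps}(\bm u)\}=e^{-vg(y_+)}$. Differentiate this in $u_1,\dots,u_k$ by Fa\`a di Bruno's formula, using that the derivatives of $g$ alternate in sign, and divide by $\prod_jv|\phi_\theta'(u_j)|e^{-vx_j}$. The result is
\begin{equation} \label{eq:rho}
\ln\rho_{\theta,\eps}(v,\bm u)=va-b+\ln\Big(1+\sum_{l=1}^{k-1}e_lv^{-l}\Big),
\end{equation}
where
\[
a=x_+-g(y_+),\qquad b=\sum_{j=1}^k\{\lambda(w)-\lambda(u_j)\},\qquad
e_l=g'(y_+)^{-k}\sum_{\mathcal P}\prod_{Q\in\mathcal P}|g^{(|Q|)}(y_+)|,
\]
and $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$ into $k-l$ blocks.

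Since $g$ is strictly concave, $g(0)=0$ and $x_j=g(y_j)$, we have $a>0$. By \eqref{eq:g},
\begin{equation} \label{eq:e1}
e_1=\binom k2\frac{\lambda'(w)}{\phi_\theta'(w)}\geqslant\frac{\eps}{M|\phi_\theta'(w)|}>0 .
\end{equation}
Laplace transforms are log-convex, so $\prod_ju_j\leqslant w\leqslant u_1$, and hence $h(w)\leqslant\sum_jh(u_j)$. With $H(\bm u):=(k+1)M\sum_jh(u_j)$, it follows that $|b|\leqslant\eps H$ and
\begin{equation} \label{eq:lower}
\ln\rho_{\theta,\eps}(v,\bm u)\geqslant va+\ln(1+e_1/v)-\eps H(\bm u)\geqslant-\eps H(\bm u).
\end{equation}

Let $f_{\theta,\eps}:=\min(1,\ln\rho_{\theta,\eps})$, and set $f_{\theta,\eps}=1$ when $v\in\{0,\infty\}$. By \eqref{eq:lower}, $-\eps H\leqslant f_{\theta,\eps}\leqslant1$, and $f_{\theta,\eps}(v,\bm u)$ is continuous in $(\theta,v,\bm u)\in\Theta\times[0,\infty]\times(0,1)^k$. The function $\min(1,\ln t)$ is concave. So if $\bm U\sim P$ and $V\mid\bm U\sim\pi_{\bm U}$, then \eqref{eq:ratio} and Jensen's inequality give
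\begin{equation} \label{eq:jensen}
\Gamma(A,\eps)\geqslant\E f_{\theta,\eps}(V,\bm U_A).
\end{equation}

Finally, for $\xi>0$ let $r_\theta(\xi):=\exp\{(\theta-\theta_*)\xi/M\}$. Since $|\phi_{\theta_*}'|$ is non-increasing, Assumptions~\ref{ass:family}(ii) give $|\phi_\theta'(s)|\geqslant r_\theta(\xi)|\phi_\theta'(s+\xi)|$. Integrating over $s\in(t,1-\xi)$, we obtain
\begin{equation} \label{eq:steep}
\phi_\theta(t)\geqslant r_\theta(\xi)\,\phi_\theta(t+\xi),\qquad 0<t<1-\xi .
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:score}}

At $\eps=0$, $g$ is the identity and $a=b=e_l=0$. Differentiating $g\circ\phi_{\theta+\eps}=\phi_\theta$ in $\eps$ shows that $\partial_\eps g=-\Psi_\theta$ there. Also, $\kappa_\theta=\Psi_\theta'\circ\phi_\theta$. A partition with two or more non-singleton blocks contributes $O(\eps^2)$ to $e_l$. Hence \eqref{eq:rho} gives
\begin{equation} \label{eq:S}
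S_\theta(v,\bm u)=v\dot a-\dot b+\sum_{l=1}^{k-1}\dot e_lv^{-l},
\end{equation}
where, by Assumptions~\ref{ass:family}(iii),
\begin{align*}
\dot a&=\Psi_\theta(x_+)-\sum_j\Psi_\theta(x_j)=\int\Big\{e^{-zx_+}-1+\sum_j(1-e^{-zx_j})\Big\}\,\nu_\theta(dz),\\
\dot b&=\sum_j\{\Psi_\theta'(x_+)-\Psi_\theta'(x_j)\}=\int z\sum_j(e^{-zx_j}-e^{-zx_+})\,\nu_\theta(dz),\\
\dot e_l&=\binom k{l+1}|\Psi_\theta^{(l+1)}(x_+)|=\binom k{l+1}\int z^{l+1}e^{-zx_+}\,\nu_\theta(dz).
\end{align*}
Put $q_j(z)=(1+z/v)e^{-zx_j}$. Expanding $(1+z/v)^k$ shows that
\[
S_\theta(v,\bm u)=v\int\Big[\prod_jq_j(z)-1-\sum_j\{q_j(z)-1\}\Big]\,\nu_\theta(dz).
\]
The integrands of $\dot a$, $\dot b$ and $\dot e_l$ are non-negative, and $\dot b\leqslant H$ is $G^{\otimes k}$-integrable. We may therefore integrate with respect to $G^{\otimes k}$ first, which gives \eqref{eq:identity}.

For $\mu\geqslant0$ we have $\mu^k-1-k(\mu-1)\geqslant0$, with equality only at $\mu=1$. If \eqref{eq:identity} vanishes, then by continuity $\mu=1$ on the support of $\nu_\theta$. So if $U\sim G$, the variable $e^{-\phi_\theta(U)}$ has $i$th moment $v/(v+i)$ for every positive integer $i$. Moments determine a distribution on $[0,1]$, so its distribution function is $t^v$. As $\phi_\theta$ is strictly decreasing, $G=F_{\theta,v}$. Conversely, if $G=F_{\theta,v}$, then $\phi_\theta(U)$ is exponential with rate $v$ and $\mu\equiv1$. \qed

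\subsubsection*{Proof of Theorem~\ref{thm:main}}

We first prove a stable version of Lemma~\ref{lem:score} that is uniform in the generator and the frailty.

\begin{lemma} \label{lem:stable}
For each $\eta>0$ there is $\gamma_0>0$, depending only on $(\mathcal G,k,\eta)$, with the following property. Let $\psi_\theta$ belong to a family in $\mathcal G$. Let $(G,V)$ be a random pair, where $V>0$ and $G$ is a distribution on $(0,1)$ whose mean $\E G$ is $\gamma_0$-uniform. If
\begin{equation} \label{eq:nogain}
\E\int f_{\theta,\eps}(V,\bm u)\,G^{\otimes k}(d\bm u)\leqslant\gamma_0\qquad\text{for all }\eps\in(0,1],
\end{equation}
then $\E\int_0^1|G(t)-F_{\theta,V}(t)|\,dt\leqslant\eta$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\theta_i$ and $(G_i,V_i)$ that satisfy the hypotheses with constants $\gamma_i\to0$ and violate the conclusion. Given $(G_i,V_i)$, draw $\bm U_i=(U_{i1},\dots,U_{ik})$ from $G_i^{\otimes k}$. Passing to a subsequence, we may assume that $\theta_i$ has a limit, possibly infinite. We may also assume that the family is fixed, or that all the families are outer power families satisfying \eqref{eq:outer}.

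\medskip\noindent\emph{Case 1: the family is fixed and $\theta_i\to\theta<\infty$.}
The distributions on $[0,1]$ form a compact space, as does $[0,\infty]$. Along a subsequence, $(G_i,V_i)$ therefore converges in law to some $(G,V)$, and $(V_i,\bm U_i)$ converges in law to $(V,\bm U)$, where $\bm U\mid(G,V)\sim G^{\otimes k}$. The mean $\E G$ is uniform. So, almost surely, $G$ is carried by $(0,1)$ and $\int h\,dG<\infty$.

The non-negative variables $h(U_{i1})$ converge in law to $h(U_1)$, and $\limsup_i\E h(U_{i1})\leqslant3=\E h(U_1)$. They are thus uniformly integrable, and so are the variables $f_{\theta_i,\eps}(V_i,\bm U_i)$. By continuity and \eqref{eq:nogain}, $\E f_{\theta,\eps}(V,\bm U)\leqslant0$ for all $\eps\in(0,1]$.

Divide by $\eps$ and let $\eps\downarrow0$. Since $f_{\theta,\eps}/\eps\geqslant-H$, Fatou's lemma gives $\E S_\theta(V,\bm U)\leqslant0$, where $S_\theta=\infty$ if $V\in\{0,\infty\}$. As $S_\theta\geqslant-H$, this forces $0<V<\infty$ almost surely. Conditioning on $(G,V)$ and applying Lemma~\ref{lem:score}, we get $G=F_{\theta,V}$ almost surely. But $\int_0^1|G-F_{\theta,v}|\,dt$ is a bounded continuous function of $(\theta,G,v)$. Its expectation at $(\theta_i,G_i,V_i)$ therefore tends to zero, a contradiction.

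\medskip\noindent\emph{Case 2: outer power families with bases $\phi^{[i]}$, and $\theta_i\to\theta<\infty$.}
The $\phi^{[i]}$ are convex and satisfy \eqref{eq:outer}, so a subsequence converges locally uniformly to a positive convex function $\phi$ on $(0,1)$. For $t\geqslant1/2$ we have $\phi^{[i]}(t)\leqslant2(1-t)\phi^{[i]}(1/2)$. Hence $\phi(1-)=0$, and $\phi$ is strictly decreasing.

For outer power families $g(s)=s^{\theta/(\theta+\eps)}$. Thus $\rho_{\theta,\eps}$ and $S_\theta$ are continuous functions of $(\theta,v,x_1,\dots,x_k)$ that do not otherwise involve the base. Define them for the limit by setting $x_j=\phi(u_j)^\theta$. The bounds \eqref{eq:lower} and $\dot b\leqslant H$ pass to the limit. Starting from \eqref{eq:S}, the proof that \eqref{eq:identity} is non-negative and vanishes only if $G=F_{\theta,v}$ uses nothing about the base except these bounds and strict monotonicity. The argument of Case~1 therefore applies.

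\medskip\noindent\emph{Case 3: $\theta_i\to\infty$.}
Here we use only $M$ and $\theta_*$, which are common to the families in the sequence. Let $W_i=\psi_{\theta_i}(1/V_i)$, so that $V_i\phi_{\theta_i}(W_i)=1$. Fix $\xi>0$ and put $r_i=r_{\theta_i}(\xi)$, which tends to infinity. By \eqref{eq:steep}, $F_{\theta_i,V_i}(t)\leqslant e^{-r_i}$ for $t\leqslant W_i-\xi$, and $F_{\theta_i,V_i}(t)\geqslant e^{-1/r_i}$ for $t\geqslant W_i+\xi$. Since $\xi$ is arbitrary, $\int_0^1|F_{\theta_i,V_i}(t)-\one\{t\geqslant W_i\}|\,dt\to0$ uniformly. Also,
\[
\E\int_0^1|G_i(t)-\one\{t\geqslant W_i\}|\,dt=\E|U_{i1}-W_i| ,
\]
so we reach a contradiction once we show that $U_{i1}-W_i\to0$ in probability.

Fix $\eps\in(0,1]$ and drop the index $i$. Suppose first that $u_j\leqslant W-2\xi$ for all $j$. Subadditivity of $g$ gives
\[
a\geqslant g(y_1)+g(y_2)-g(y_1+y_2)=\int_0^{y_2}\{g'(s)-g'(y_1+s)\}\,ds,
\]
and the integrand is non-negative. Let $y_*=\phi_{\theta+\eps}(W-\xi)\leqslant y_2$. For $s\leqslant y_*$, \eqref{eq:g} gives
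\[
g'(y_1+s)\leqslant e^{-\lambda(W-2\xi)}\leqslant e^{-\eps\xi/M}e^{-\lambda(W-\xi)}\leqslant e^{-\eps\xi/M}g'(s).
\]
Since $g(y_*)=\phi_\theta(W-\xi)$, it follows from \eqref{eq:steep} that $Va\geqslant(1-e^{-\eps\xi/M})r$.

Suppose next that $u_j\geqslant W+3\xi$ for all $j$, and that $r\geqslant k$. By \eqref{eq:steep}, $y_+\leqslant\phi_{\theta+\eps}(W+2\xi)$, that is, $w\geqslant W+2\xi$. Convexity and \eqref{eq:steep} give
\[
|\phi_\theta'(w)|\leqslant\phi_\theta(W+\xi)/\xi\leqslant1/(Vr\xi).
\]
Hence $e_1/V\geqslant\eps\xi r/M$ by \eqref{eq:e1}.

Let $E_i$ be the event that $\bm U_i$ is in one of these two situations. For large $i$, \eqref{eq:lower} now yields
\[
f_{\theta_i,\eps}(V_i,\bm U_i)\geqslant\one_{E_i}-\eps H(\bm U_i).
\]
By \eqref{eq:nogain}, $\limsup_i\Prob(E_i)\leqslant3k(k+1)M\eps$. The event $E_i$ does not depend on $\eps$, so $\Prob(E_i)\to0$. Conditional independence and Jensen's inequality give
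\[
\Prob(U_{i1}\leqslant W_i-2\xi)^k+\Prob(U_{i1}\geqslant W_i+3\xi)^k\leqslant\Prob(E_i)\to0 .
\]
As $\xi$ is arbitrary, the lemma is proved.
\end{proof}

We now prove the theorem. Let $\eta=\{\delta/(10m+12)\}^2$, take $\gamma_0\leqslant1$ from Lemma~\ref{lem:stable}, and set
\[
\gamma=\min(\gamma_0/2,\sqrt\eta),\qquad K_1=\lceil2k^2/\gamma_0\rceil,\qquad N=\lceil2m/\delta\rceil,\qquad K_0=4mK_1N^m .
\]
Suppose that (a) fails. Draw $\bm U\sim P$ and $V\mid\bm U\sim\pi_{\bm U}$, and write $F_V=F_{\theta,V}$.

\medskip\noindent\emph{Step 1: every large subset of $J$ follows $F_V$.}
Let $J'\subset J$ have at least $K_1$ elements, and let $G$ be the empirical distribution of $(U_j)_{j\in J'}$. Its mean is an average of margins of $P$, so it is $\gamma$-uniform. The left side of \eqref{eq:nogain} is an average over $k$-tuples in $J'$. A tuple of distinct elements contributes at most $\gamma$, by \eqref{eq:jensen}. The other tuples form a fraction at most $k^2/K_1$, and each contributes at most $1$. So \eqref{eq:nogain} holds, and $\E\int_0^1|G-F_V|\,dt\leqslant\eta$.

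By monotonicity, for every $t$ and $\xi>0$,
\[
|G(t)-F_V(t)|\leqslant G(t+\xi)-G(t-\xi)+\xi^{-1}\int_0^1|G(s)-F_V(s)|\,ds .
\]
Taking $\xi=\sqrt\eta$ and expectations, we obtain
\begin{equation} \label{eq:pointwise}
\E\Big|\frac1{|J'|}\sum_{j\in J'}\one\{U_j\leqslant t\}-F_V(t)\Big|\leqslant\zeta:=5\sqrt\eta\qquad\text{for all }t\in[0,1].
\end{equation}
In particular, $|\E F_V(t)-t|\leqslant\zeta+\gamma$. The variable $V$ is the same for all $J'$.

\medskip\noindent\emph{Step 2: individual margins.}
Let $Z$ be a random variable with values in $[0,1]$, and let $t\in[0,1]$. Fewer than $2K_1$ indices $j\in J$ satisfy
\begin{equation} \label{eq:exceptional}
\big|\E\big[Z\{\one\{U_j\leqslant t\}-F_V(t)\}\big]\big|>\zeta .
\end{equation}
Indeed, $K_1$ such indices with the same sign would contradict \eqref{eq:pointwise}.

For $\bm t\in(0,1]^m$ and $\bm j=(j_1,\dots,j_m)$, write
\[
\prod_{l=1}^m\one\{U_{j_l}\leqslant t_l\}-\prod_{l=1}^mF_V(t_l)=\sum_{l=1}^mZ_l\big[\one\{U_{j_l}\leqslant t_l\}-F_V(t_l)\big],
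\]
where $Z_l=\prod_{i<l}\one\{U_{j_i}\leqslant t_i\}\prod_{i>l}F_V(t_i)$ depends on $\bm j$ only through $j_1,\dots,j_{l-1}$. Choose $j_1,\dots,j_m$ successively at random, without replacement. At stage $l$, the probability that $j_l$ satisfies \eqref{eq:exceptional} for $(Z_l,t_l)$ is at most $2K_1/(K-m)\leqslant4K_1/K$. Moreover, $\prod_lF_V(t_l)=F_V\{C_\theta(\bm t)\}$. Hence, outside a fraction $4mK_1/K$ of the tuples,
\[
|P_{\bm j}(\bm t)-C_\theta(\bm t)|\leqslant m\zeta+\zeta+\gamma\leqslant\delta/2 .
\]
Outside a fraction $K_0/K$, this holds simultaneously for all $\bm t\in\{1/N,2/N,\dots,1\}^m$. Both functions vanish when a coordinate is zero, $P_{\bm j}$ is monotone, and $C_\theta$ is 1-Lipschitz in each coordinate. Therefore $\|P_{\bm j}-C_\theta\|_\infty\leqslant\delta/2+m/N\leqslant\delta$, which is (b). \qed

\subsubsection*{Proof of Corollary~\ref{cor:size}}

Take $\gamma$ and $K_0$ from Theorem~\ref{thm:main} with $\delta/3$ in place of $\delta$. Let $\mathcal O$ be the $\sigma$-field generated by the orbits of the observations $\bm U_1,\dots,\bm U_n$ under permutations of the coordinates in $J$. Given $\mathcal O$, the observations are independent and uniform on their orbits. The null likelihood is constant on orbits, so the fitted null density $c$ is $\mathcal O$-measurable.

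Let $\bar P_n$ be the conditional mean of the empirical distribution given $\mathcal O$. Within $J$, all its univariate margins coincide, as do all its $m$-variate margins. At any point, each of these margins is an average of $n$ independent $[0,1]$-valued variables whose mean is the true margin. Also, $h(U)$ has a finite exponential moment for uniform $U$, and by Jensen's inequality, averaging over an orbit does not increase the moment generating function. Apply Hoeffding's inequality on a finite grid, and Chernoff's bound to $h$. Outside an event of exponentially small probability, with constants free of $d$ and $|J|$, the univariate margins of $\bar P_n$ in $J$ are $\gamma$-uniform and its $m$-variate margins are within $\delta/2$ of the truth.

In that case (b) fails for $(c,\bar P_n)$, so (a) holds. By symmetry it holds for the given set $A$. Since $\Gamma$ is continuous in $\eps$, we may choose $\eps$ rational and $\mathcal O$-measurable; on the exceptional event take $\eps=1$. Let
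\[
X_r=\min\big[1,\ln\{c^{A,\eps}(\bm U_r)/c(\bm U_r)\}\big].
\]
The split belongs to the alternative model, so $L_n\geqslant2\sum_rX_r$. Outside the exceptional event, $\sum_r\E(X_r\mid\mathcal O)>\gamma n$.

It remains to bound the deviations $X_r'=X_r-\E(X_r\mid\mathcal O)$. By \eqref{eq:ratio} and \eqref{eq:lower},
\[
|X_r'|\leqslant Y_r:=2+H(\bm U_{r,A})+\E\{H(\bm U_{r,A})\mid\mathcal O\}.
\]
For $s>0$, it follows that $\E(e^{-sX_r'}\mid\mathcal O)\leqslant1+s^2\E(Y_r^2e^{sY_r}\mid\mathcal O)$. The right side depends only on the $r$th orbit, and $Y_r$ has an exponential moment bounded in terms of $k$ and $M$. Multiplying over $r$ and taking expectations gives $\E\exp(-s\sum_rX_r')\leqslant(1+\Lambda's^2)^n$ for small $s$ and a constant $\Lambda'$. By Markov's inequality, $\Prob(\sum_rX_r'\leqslant-\gamma n/2)$ is exponentially small, and the result follows. \qed

\subsubsection*{Proof of Proposition~\ref{prop:small}}

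Let $P$ be the true copula and $c$ the HAC density at the limiting parameter. It suffices to find $\eps$ with $\Gamma(A,\eps)>0$. Indeed, the integrand of $\Gamma$ is continuous in the parameters and in $\bm u$, and is bounded in absolute value by $1+H(\bm u_A)$. Almost surely, the empirical distribution of the observations or pseudo-observations converges weakly to $P$, and its margins are $o(1)$-uniform. This makes $H$ uniformly integrable, as in Lemma~\ref{lem:stable}. So the empirical gain at $\bm{\hat\theta}_\circ$ converges in probability to $\Gamma(A,\eps)$, and it is a lower bound for $L_n/(2n)$.

In case (i), Theorem~\ref{thm:main} and symmetry provide $\eps$. In the other cases, draw $\bm U\sim P$ and $V\mid\bm U\sim\pi_{\bm U}$. By \eqref{eq:jensen} and Fatou's lemma, $\liminf_{\eps\downarrow0}\Gamma(A,\eps)/\eps\geqslant\E S_\theta(V,\bm U_A)$, so it suffices to show that this expectation is positive.

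In case (ii), the law of $(V,\bm U)$ is invariant under permutations of $J$. Averaging over pairs,
\[
\E S_\theta(V,\bm U_A)=\E(V\bar a-\bar b+\bar e/V)\geqslant\E\{2(\bar a\bar e)^{1/2}-\bar b\}>0 .
\]

In cases (iii) and (iv), label the variables so that $d\notin A$. By \eqref{eq:S} and Jensen's inequality,
\[
\E S_\theta(V,\bm U_A)\geqslant-\E H(\bm U_A)+\E\big[\dot e_{k-1}\,\E(V\mid\bm U)^{1-k}\big].
\]
We show that the last expectation is infinite. The law $\pi_{\bm u}$ is the frailty distribution weighted by $v^de^{-vT}$, where $T=\sum_{j=1}^d\phi_\theta(u_j)$, so its mean is non-increasing in $T$.

In case (iii), restrict to $\bm u\in(1/2,1)^d$ with $u_d<3/4$. There $T\geqslant\phi_\theta(3/4)$, so $\E(V\mid\bm U)$ is bounded. The measures $\nu_\theta$ in Appendix~\ref{app:families} show that $\dot e_{k-1}$ is at least a constant times $x_+^{1-k}$. In turn, $x_+$ is at most a constant times $\max_{j\in A}(1-u_j)^\theta$. The expectation is therefore at least a constant times $\int_0^{1/2}s^{-\theta(k-1)}s^{k-1}\,ds=\infty$.

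In case (iv) the frailty has a gamma distribution, and $\E(V\mid\bm U)=(d+1/\theta)/(1+T)\leqslant(d+1/\theta)U_d^\theta$. On $\{\bm u_A\in(1/2,1)^k\}$, $\dot e_{k-1}$ is bounded away from zero. The expectation is therefore at least a constant times $\int_0^1s^{-\theta(k-1)}\,ds=\infty$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:relabel}}

(a) Applying one permutation of $J$ to all the observations preserves their law, commutes with ranking, and permutes the statistics $L_n(B)$ accordingly. The $p$-values attached to the different sets $B$ therefore have the same distribution. For any sample, at most a fraction $\alpha$ of them are less than or equal to $\alpha$. Taking expectations gives the claim.

(b) Realize the null models for all $d$ on one infinite sequence $U_1,U_2,\dots$ with frailty $V$. The law $\pi_{\bm u}$ carries the weight $v^de^{-vT}$ with $d>k$, so \eqref{eq:rho} allows us to differentiate \eqref{eq:ratio} under the integral sign. The score for splitting $B$ is thus
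\[
S_B^d=\E\{S_\vartheta(V,\bm U_B)\mid U_1,\dots,U_d\}.
\]
Since $d^{-1}\sum_j\phi_\vartheta(U_j)\to1/V$, the frailty is a function of the infinite sequence. By martingale convergence, $S_B^d\to S_\vartheta(V,\bm U_B)$ in $L^2$ for each fixed $B$. By Lemma~\ref{lem:score}, these limits have mean zero given $V$, so they are uncorrelated for disjoint sets. The same lemma shows that the continuous function $S_\vartheta(v,\cdot)$ is not identically zero, so $I>0$.

By symmetry, the covariance of $S_B^d$ and $S_{B'}^d$ depends only on $d$ and $|B\cap B'|$. The fraction of pairs $(B,B')$ that are disjoint tends to one. Hence the average of $S_B^d$ over all $B$ tends to zero in $L^2$. The score for the common parameter is symmetric, so the projection of each $S_B^d$ onto it equals the projection of that average, and also tends to zero. Let $\tilde S_B^d$ be the residual from this projection. Its variance $\sigma_d^2$ tends to $I$, and the correlation between the residuals of disjoint sets tends to zero.

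Now fix $d$. Under the stated assumptions, the proof of Theorem~16.7 in \cite{vanderVaart:1998} shows that the likelihood ratio statistic equals its Gaussian counterpart, evaluated at the normalized score, up to $o_P(1)$. The local parameter spaces are a half-plane and its boundary, so
\[
L_n(B)=\max\Big\{0,\ \frac1{\sigma_d\sqrt n}\sum_{r=1}^n\tilde S_B^d(\bm U_r)\Big\}^2+o_P(1).
\]
By contiguity and Le Cam's third lemma, under the local alternative the $L_n(B)$ converge jointly in law to $\max(0,Y_B)^2$. Here $(Y_B)$ is Gaussian with unit variances, the same correlations as the $\tilde S_B^d$, and means $\Delta\sigma_d\operatorname{corr}(Y_A,Y_B)$.

Let $d\to\infty$. Then $Y_A$ converges in law to $\mathcal N(\Delta\sqrt I,1)$, which gives the limit for the usual test. For each $z$, the fraction of sets $B$ with $Y_B>z$ converges in $L^2$ to $1-\Phi(z)$, because $A$, $B$ and $B'$ are disjoint for all but a vanishing fraction of pairs $(B,B')$.

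Take $0<\xi<z_\alpha$. The relabeling test rejects if $L_n(A)>(z_\alpha+\xi)^2$ and at most a fraction $\alpha$ of the $L_n(B)$ are at least $(z_\alpha+\xi)^2$. It does not reject if $L_n(A)<(z_\alpha-\xi)^2$ and more than a fraction $\alpha$ of them exceed $(z_\alpha-\xi)^2$. Both conditions define open sets of vectors $\{L_n(B)\}_B$. Apply the portmanteau theorem as $n\to\infty$, and then let $d\to\infty$ and $\xi\downarrow0$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:selection}}

Take $\gamma$ and $K_0$ from Theorem~\ref{thm:main} with $k=2$ and with $\delta/3$ in place of $\delta$. Let $P$ be the empirical distribution used in $\ell_n$. Consider the event that its univariate margins in $D$ are $\gamma$-uniform and its $m$-variate margins in $D$ are within $\delta/2$ of the truth.

For the observations, this event has the stated probability by Hoeffding's inequality on a finite grid, Chernoff's bound for $h$, and a union bound over at most $|D|^m$ tuples. For the pseudo-observations, the margins are $1/(n+1)$-uniform. Each of their coordinates differs from the observed one by at most $1/(n+1)$ plus the Kolmogorov distance of its column from uniformity. As the true copula is Lipschitz, the same bound follows with a larger $\Lambda$.

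On this event, (b) fails for every HAC with generators in $\mathcal G$ and every set of more than $K_0$ siblings in $D$. So (a) holds, and some split raises $\ell_n$ by more than $\gamma n$. A split adds one node and keeps the generators in $\mathcal G$, so it improves the penalized criterion when $\lambda_n\leqslant\gamma n$. If no split improves the criterion, each node is the parent of at most $K_0$ variables of $D$, and there are at least $|D|/K_0$ nodes. \qed

\section{Verification of the assumptions} \label{app:families}

Smoothness is clear in all cases. The nesting property in Assumptions~\ref{ass:family}(i) is classical for the Clayton, Frank and Joe families \citep[Table~2.3]{Hofert:2010}. For outer power families it follows from $\phi_\theta\circ\psi_{\theta'}(s)=s^{\theta/\theta'}$. With $\omega(s)=s/(1-e^{-s})$ and $p=1-e^{-\theta}$, we have the following, where $i$ ranges over the positive integers.
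\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Family & $\phi_\theta(t)$ & $\kappa_\theta(t)$ & $\theta\nu_\theta$\\
\midrule
Outer power & $\phi(t)^\theta$ & $1/\theta+\ln\phi(t)$ & $z^{-2}\,dz$\\
Clayton & $t^{-\theta}-1$ & $1/\theta-\ln t$ & $z^{-2}e^{-z}\,dz$\\
Frank & $-\ln\{(1-e^{-\theta t})/p\}$ & $\{1-\omega(\theta t)\}/\theta$ & mass $p^i/\{i(i+1)\}$ at $i$\\
Joe & $-\ln\{1-(1-t)^\theta\}$ & $[1-\omega\{-\theta\ln(1-t)\}]/\theta$ & mass $1/\{i(i+1)\}$ at $i$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Condition (ii).}
The column $\kappa_\theta$ is obtained by direct differentiation, and the Clayton case is then immediate. For Frank and Joe, use $\omega(0+)=1$ and $1/2\leqslant\omega'\leqslant1$, which follow from $\omega(s)=(s/2)\{1+\coth(s/2)\}$. For outer power families, \eqref{eq:outer} gives $|\kappa_\theta|\leqslant(M_0+1)h$. Convexity and $\phi(1)=0$ give $\kappa_\theta'=\phi'/\phi\leqslant-1/(1-t)\leqslant-1$. The Gumbel family is the case $\phi(t)=-\ln t$, which satisfies \eqref{eq:outer} with $M_0=1$ because $1-t\leqslant-\ln t\leqslant1/t$.

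\medskip\noindent\textbf{Condition (iii).}
For outer power families $\theta\Psi_\theta(x)=x\ln x$, and for Clayton $\theta\Psi_\theta(x)=(1+x)\ln(1+x)$. In both cases $\Psi_\theta(0+)=0$ and $\Psi_\theta''(x)=\int z^2e^{-zx}\nu_\theta(dz)$, which gives the representation. For Frank, $\theta\Psi_\theta(x)=\chi(pe^{-x})-\chi(p)$, where
\[
\chi(s)=\frac{(1-s)\ln(1-s)}{s}=-1+\sum_{i\geqslant1}\frac{s^i}{i(i+1)} .
\]
For Joe the same formula holds with $p$ replaced by $1$.

\medskip\noindent\textbf{Finiteness of $I$.}
In \eqref{eq:S}, $\dot b\leqslant H$ is square integrable. For Frank, $\nu_\vartheta$ is finite and has moments of all orders, so $\dot a$ and the $\dot e_l$ are bounded. The frailty is logarithmic, so $V\geqslant1$ and $\E V^2<\infty$, whence $I<\infty$.

For Clayton with $k=2$, comparison with the outer power measure gives $\vartheta\dot a\leqslant x_+\ln2$, and $\vartheta\dot e_1=1/(1+x_+)$. The variables $Vx_+$ and $V(1+x_+)$ have gamma distributions with shapes $2$ and $2+1/\vartheta$, respectively. Thus $V\dot a$ and $\dot e_1/V$ are square integrable, and again $I<\infty$.

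\begin{thebibliography}{}

\bibitem[Bertoin and Le~Gall, 2000]{Bertoin/LeGall:2000}
Bertoin, J. and Le~Gall, J.-F. (2000).
The Bolthausen--Sznitman coalescent and the genealogy of continuous-state branching processes.
{\em Probab. Theory Relat. Fields}, 117:249--266.

\bibitem[Cai et~al., 2021]{CCB:2021}
Cai, D., Campbell, T., and Broderick, T. (2021).
Finite mixture models do not reliably learn the number of components.
In {\em Proc. 38th Int. Conf. Mach. Learn.} arXiv:2007.04470.

\bibitem[Chesher, 1984]{Chesher:1984}
Chesher, A. (1984).
Testing for neglected heterogeneity.
{\em Econometrica}, 52:865--872.

\bibitem[Dempster et~al., 1977]{DLR:1977}
Dempster, A.~P., Laird, N.~M., and Rubin, D.~B. (1977).
Maximum likelihood from incomplete data via the EM algorithm.
{\em J. R. Stat. Soc. B}, 39:1--38.

\bibitem[G\'orecki et~al., 2017]{GHH:2017}
G\'orecki, J., Hofert, M., and Hole\v{n}a, M. (2017).
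Kendall's tau and agglomerative clustering for structure determination of hierarchical Archimedean copulas.
{\em Dependence Modeling}, 5:75--87.

\bibitem[G\'orecki et~al., 2021]{GHO:2021}
G\'orecki, J., Hofert, M., and Okhrin, O. (2021).
Outer power transformations of hierarchical Archimedean copulas: Construction, sampling and estimation.
{\em Comput. Stat. Data Anal.}, 155:107109.

\bibitem[Henze and Meintanis, 2002]{Henze/Meintanis:2002}
Henze, N. and Meintanis, S.~G. (2002).
Tests of fit for exponentiality based on the empirical Laplace transform.
{\em Statistics}, 36:147--161.

\bibitem[Hofert, 2010]{Hofert:2010}
Hofert, M. (2010).
{\em Sampling nested Archimedean copulas with applications to CDO pricing}.
PhD thesis, Universit\"at Ulm.

\bibitem[Hofert, 2012]{Hofert:2012}
Hofert, M. (2012).
A stochastic representation and sampling algorithm for nested Archimedean copulas.
{\em J. Stat. Comput. Simul.}, 82:1239--1255.

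\bibitem[Joe, 1997]{Joe:1997}
Joe, H. (1997).
{\em Multivariate Models and Dependence Concepts}.
Chapman \& Hall.

\bibitem[Mantel, 1967]{Mantel:1967}
Mantel, N. (1967).
The detection of disease clustering and a generalized regression approach.
{\em Cancer Res.}, 27:209--220.

\bibitem[McNeil, 2008]{McNeil:2008}
McNeil, A.~J. (2008).
Sampling nested Archimedean copulas.
{\em J. Stat. Comput. Simul.}, 78:567--581.

\bibitem[Okhrin et~al., 2013]{OOS:2013}
Okhrin, O., Okhrin, Y., and Schmid, W. (2013).
On the structure and estimation of hierarchical Archimedean copulas.
{\em J. Econom.}, 173:189--204.

\bibitem[Okhrin and Ristig, 2024]{Okhrin/Ristig:2024}
Okhrin, O. and Ristig, A. (2024).
Penalized estimation of hierarchical Archimedean copula.
{\em J. Multivar. Anal.}, 201:105274.

\bibitem[Perreault et~al., 2024]{PTPR:2024}
Perreault, S., Tang, Y., Pan, R., and Reid, N. (2024).
Inference for overparametrized hierarchical Archimedean copulas.
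arXiv:2411.10615.

\bibitem[Segers and Uyttendaele, 2014]{Segers/Uyttendaele:2014}
Segers, J. and Uyttendaele, N. (2014).
Nonparametric estimation of the tree structure of a nested Archimedean copula.
{\em Comput. Stat. Data Anal.}, 72:190--204.

\bibitem[Tawn, 1988]{Tawn:1988}
Tawn, J.~A. (1988).
Bivariate extreme value theory: Models and estimation.
{\em Biometrika}, 75:397--415.

\bibitem[van~der Vaart, 1998]{vanderVaart:1998}
van~der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}.
Cambridge University Press.

\bibitem[White, 1982]{White:1982}
White, H. (1982).
Maximum likelihood estimation of misspecified models.
{\em Econometrica}, 50:1--25.

\end{thebibliography}
\end{document}
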